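# Pod-Deployability in Kubernetes with Inter-Pod Affinity: from PSPACE-Complete to Hyper-Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kubernetes scheduler filters placements by inter-pod affinity, anti-affinity, resource capacity and topology spread. Giallorenzo, Mauro and Zavattaro formalised these filters and introduced *pod-deployability*, which asks whether deployments and deletions can bring a given pod type to a given node. They proved it PSPACE-complete when affinity is combined with anti-affinity or with a capacity, and left autoscaling open.

Working in their model, we classify all sixteen combinations of the four features. We do so both on fixed clusters and under autoscaling, which we model by node pools of unbounded size. First, affinity is PSPACE-complete by itself, on two nodes, with neither anti-affinity nor capacities. Second, on fixed clusters the problem is decidable with no boundedness assumption. Affinity and topology spread make it Ackermann-complete when pods may request no resources. Third, the problem remains decidable under autoscaling. It is then Ackermann-complete for capacity-bounded instances and hyper-Ackermann-complete in general.

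## 1 Introduction

Kubernetes runs applications as *pods* placed on the *nodes* of a cluster. Before placing a pod, its scheduler discards the nodes that violate a hard constraint. Four kinds of constraints depend on the pods already running:

- *affinity* (Aff) asks for a matching pod nearby;
- *anti-affinity* (Anti) forbids one;
- *capacity* (Cap) limits the resources requested on a node;
- *topology spread* (Spread) limits the imbalance between parts of the cluster.

These constraints are checked only at placement time, so the placements that can eventually occur depend on whole histories of deployments and deletions. Giallorenzo, Mauro and Zavattaro [8] call the resulting verification question *pod-deployability*. On a fixed cluster, they show that it is polynomial without affinity, and PSPACE-complete for affinity with anti-affinity and for affinity with one capacity. They attribute the hardness to two separate mechanisms, exclusion and bounded resources.

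Three questions remain. Is either mechanism needed? What happens without *capacity-boundedness*, the assumption behind their PSPACE bound for the full model? Is the problem decidable when nodes can be added and removed, as they ask in their conclusion? We answer all three.

**Contributions.** A *fragment* is a set of permitted features. Static node constraints are permitted in every fragment. We write $\mathbf F_\omega$ and $\mathbf F_{\omega^\omega}$ for the Ackermann and hyper-Ackermann complexity classes.

**Theorem 1 (Classification).** *In the model of [8] and in its extension by node pools (Section 2), pod-deployability has the following complexity.*

| Fragment | Fixed cluster | Autoscaling |
|---|---|---|
| without Aff | in P [8] | in P |
| Aff alone | PSPACE-complete | PSPACE-complete |
| Aff and at least one of Anti, Cap, without Spread | PSPACE-complete (hardness: [8]) | $\mathbf F_\omega$-complete |
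| containing Aff and Spread | $\mathbf F_\omega$-complete | $\mathbf F_{\omega^\omega}$-complete |

The proofs give four further results.

1. Affinity alone is PSPACE-hard on two nodes with two topology keys. With one node or one key it is polynomial.
2. Affinity with spread is $\mathbf F_\omega$-hard on two nodes, using pods with zero requests. On one node the full model is in PSPACE.
3. Under autoscaling, capacity-bounded instances are $\mathbf F_\omega$-complete. Hardness needs only affinity, static constraints, and nodes with room for two pods.
4. On fixed clusters, in every fragment with affinity, exact reachability of a configuration has the same complexity as pod-deployability. The case of unbounded multiplicities was left open in [8].

**Structure of the paper.** Section 2 presents the model and Section 3 the upper bounds. Section 4 treats the polynomial cases, and Sections 5 and 6 give the reductions. Section 7 discusses related work. The appendices contain the proofs omitted from these sections.

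## 2 Scheduling and Autoscaling Made Formal

Sections 2.1 and 2.2 restate the model of [8], and Section 2.3 extends it. Numbers are encoded in binary.

### 2.1 Pods, Nodes, and Configurations

An instance has finitely many pod types, resources and topology keys. A type $t$ has a request vector $\mathrm{res}(t)$. A node $n$ has a capacity vector $C(n)$ and a value for every key $\tau$. The *domain* $D_\tau(n)$ consists of the nodes with the same $\tau$-value as $n$. The key $\mathsf{host}$ has a different value on each node.

A configuration $\sigma$ gives the number $\sigma(t,n)$ of pods of type $t$ on $n$. Its *support* is the set of pairs with $\sigma(t,n)>0$. A type is *running* if some node hosts a pod of that type.

We identify a selector $s$ with the set of types it matches. Any set can be obtained by giving its members a common label. An *$s$-pod* is a pod whose type lies in $s$.

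### 2.2 Hard Scheduling Feasibility

Each type has a static predicate $\mathsf{StaticOK}(t,n)$, affinity and anti-affinity terms $(s,\tau)$, and spread constraints $(s,\tau,k,\ell,E)$. In a spread constraint, $k,\ell\ge1$ and $E$ is the set of *eligible* nodes.

**Definition 2 (Feasible deployment).** $\mathsf{Hard}(t,n,\sigma)$ holds if all of the following do.

1. $\mathsf{StaticOK}(t,n)$ holds, and $\mathrm{res}(t)+\sum_u\sigma(u,n)\,\mathrm{res}(u)\le C(n)$.
2. For each anti-affinity term $(s,\tau)$ of $t$, no $s$-pod runs in $D_\tau(n)$.
3. For each affinity term $(s,\tau)$ of $t$, either an $s$-pod runs in $D_\tau(n)$, or $t\in s$ and no $s$-pod runs anywhere.
4. For each spread constraint $(s,\tau,k,\ell,E)$ of $t$, we have $n\in E$ and
$$c(v_n)+\delta-k\ \le\ \begin{cases}\min_{v\in V}c(v)&\text{if }|V|\ge\ell,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
Here $V$ is the set of $\tau$-values of eligible nodes and $v_n$ is the value of $n$. The number $c(v)$ counts the $s$-pods on eligible nodes with value $v$. Finally, $\delta=1$ if $t\in s$, and $\delta=0$ otherwise.

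The second alternative in item 3 is the *bootstrap rule*. It allows the first pod of a self-affine group to be placed.

### 2.3 Autoscaling as a Transition System

An instance has finitely many *permanent nodes* and finitely many *pools*. A pool is a template that fixes a capacity and a value for each key other than $\mathsf{host}$. The *class* of a pool node is its pool, and each permanent node is a class by itself. Static predicates and eligibility depend only on classes.

A configuration now consists of the permanent nodes, finitely many pool nodes, and their pods. We identify configurations that differ only in the names of pool nodes. There are four kinds of steps.

- **Deploy** adds a pod of type $t$ to $n$, provided $\mathsf{Hard}(t,n,\sigma)$.
- **Delete** removes any pod.
- **Add** creates an empty node of some pool, with a fresh hostname.
- **Remove** discards an empty pool node.

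Scaling is nondeterministic, like deletion: the model ignores the policy that triggers it. A *fixed cluster* is an instance without pools, which is the setting of [8]. An instance is *capacity-bounded* if every type requests a positive amount of some resource. In a fragment without Cap, all requests are zero.

## 3 Pod-Deployability is Decidable

**Definition 3 (Pod-deployability).** The input is an instance, an initial configuration $\sigma_0$ with its nodes listed explicitly, a type $t_\star$ and a class. The question is whether some configuration reachable from $\sigma_0$ has a $t_\star$-pod on a node of that class.

Write $\rho\sqsubseteq\sigma$ if there is a class-preserving injection $f$ from the nodes of $\rho$ to those of $\sigma$ such that $\rho(t,n)\le\sigma(t,f(n))$ for all $t,n$. We say that $\sigma_0$ *covers* $\rho$ if $\sigma_0\to^*\sigma$ for some $\sigma\sqsupseteq\rho$. Pod-deployability is a covering question in which $\rho$ has a single pod. Delete and Remove steps give
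$$\rho\sqsubseteq\sigma\ \Longrightarrow\ \sigma\to^*\rho.\tag{2}$$
Hence covering $\rho$ is equivalent to reaching it exactly.

We use the fast-growing functions $F_\alpha$ and classes $\mathbf F_\alpha$ of [12]. The class $\mathbf F_\omega$ contains the problems decidable in time $F_\omega(p(x))$ for a primitive recursive $p$. The class $\mathbf F_{\omega^\omega}$ is defined likewise, with $F_{\omega^\omega}$ and a multiply recursive $p$. Both families of time bounds absorb primitive recursive overhead. No $\mathbf F_\omega$-hard problem is primitive recursive.

Property (2) suggests the backward search used for well-structured systems [1, 7]. The difficulty is to bound the configurations that this search needs. A spread constraint can compare sums over arbitrarily many nodes, and removing a node can help one constraint while breaking another.

We therefore do not try to shrink a large predecessor by deletions alone. We first thin out the node that receives the pod, which is always harmless. We then rebuild the rest of the cluster from a small solution of an integer program. Appendix A carries this out and proves the following.

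**Theorem 4 (Upper bounds).** *Deciding whether $\sigma_0$ covers $\rho$ is*

1. *in PSPACE on fixed clusters that have no spread constraints or have only one node;*
2. *in $\mathbf F_\omega$ on all fixed clusters;*
3. *in $\mathbf F_\omega$ under autoscaling, for instances that have no spread constraints or are capacity-bounded;*
4. *in $\mathbf F_{\omega^\omega}$ in general.*

## 4 Two Polynomial Fragments

Without affinity, the argument of [8] extends to pools. Let $\sigma_\emptyset$ have no pods. Its nodes are the permanent ones and, if the target class is a pool, one node of that pool. This configuration is always reachable.

Suppose that $t_\star$ is feasible on a node of the target class in some configuration. Then it is feasible on that class in $\sigma_\emptyset$: no resources are used, anti-affinity is vacuous, and (1) reads $\delta\le k$. So it suffices to inspect $\sigma_0$ and to evaluate $\mathsf{Hard}$ once.

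Now consider affinity alone on a fixed cluster, where all terms use the same key. This includes the one-node case, in which all keys are equivalent. Let $D$ be the domain of the target node. Call $t$ *supported* by a set $G$ of types if each affinity term $(s,\tau)$ of $t$ satisfies $t\in s$ or $s\cap G\ne\emptyset$. Let $G$ be the least set that contains the types initially running in $D$, and every type that is supported by $G$ and statically allowed somewhere in $D$.

By induction on runs, only types in $G$ ever run in $D$, and every type deployed in $D$ is supported by $G$. Conversely, delete all pods outside $D$. From then on, terms with $t\in s$ always hold in $D$, so all of $G$ can be made to run in $D$ at once. The instance is therefore positive exactly when $t_\star$ is initially on the target node, or is statically allowed there and supported by $G$.

**Theorem 5 (Polynomial fragments).** *Pod-deployability is in P without affinity, even under autoscaling. It is also in P for affinity alone on a fixed cluster with one node, or with one key shared by all terms.*

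## 5 PSPACE with Affinity Alone

With two nodes and two keys, the bootstrap rule can test for absence. We use this test to make the scheduler follow a finite program. All our lower bounds go through this construction.

From now on, the cluster has permanent nodes $n_0,n_1$ and at most one pool. A key $\mathsf{zone}$ has the same value on all nodes. A type is *pinned* to a class if it is statically allowed there and nowhere else.

**Scripts.** A *script* has a set of *data types*, with arbitrary hard constraints whose selectors contain only data types. It also has a finite directed graph without self-loops, with a start vertex and a goal vertex. Each vertex carries one of three instructions, where $s$ is a set of data types.

- $\mathsf{some}\,s$: the vertex can be entered only if an $s$-pod is running.
- $\mathsf{none}\,s$: the vertex can be entered only if no $s$-pod is running. We require that no type in $s$ is statically allowed on $n_1$.
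- $\mathsf{open}\,s$: the vertex can always be entered. While the script is there, any number of feasible deployments of types in $s$ may occur.

The start vertex carries $\mathsf{skip}=\mathsf{open}\,\emptyset$. A *script state* $(q,\sigma)$ is a vertex together with a configuration of data pods. Initially there are no pods and no pool nodes. A step follows an edge, makes a deployment allowed by the current vertex, or is an arbitrary Delete, Add or Remove.

**Encoding.** We use two forms of affinity terms, both for a type $t\notin s$.

- "$t$ *needs* $s$" is the term $(s,\mathsf{zone})$. It holds exactly when an $s$-pod is running.
- "$t$ *avoids* $s$" is the term $(s\cup\{t\},\mathsf{host})$. We use it only when $t$ is pinned to a permanent node on which no type in $s$ is allowed.

If $t$ is not running, an "avoids" term has no witness on the node of $t$, so only the bootstrap rule can satisfy it. Therefore:

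> When $t$ is not running, "$t$ avoids $s$" holds exactly when no $s$-pod is running.

To the data types we add *control types* with zero requests, for each vertex $q$ and each edge $(p,q)$.

| Type | Pinned to | Needs | Avoids |
|---|---|---|---|
| state $S_q$ | $n_1$ | $\{M_e: e\text{ enters }q\}$ | all $O_p$, and all $M_e$ with $e$ not entering $q$ |
| move $M_{(p,q)}$ | $n_0$ | $\{S_p\}$ | $\{S_{p'}:p'\ne p\}$ |
| permit $O_q$ | $n_0$ | $\{S_q\}$ | $\{S_{q'}:q'\ne q\}$ |

If $q$ carries $\mathsf{some}\,s$, then $S_q$ also needs $s$. If $q$ carries $\mathsf{none}\,s$, then $S_q$ also avoids $s$. Each data type $t$ keeps its own constraints and also needs
$$\{O_q: q\text{ carries }\mathsf{open}\,s\text{ for some }s\ni t\}.$$
The initial configuration has one pod, the state pod of the start vertex. The target is the state type of the goal vertex on $n_1$.

The encoding takes polynomial time and adds only affinity terms and pins. Appendix B proves it correct.

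**Lemma 6 (Scripts).** *A script can reach its goal vertex if and only if the target of its encoding is deployable.*

If there is no pool and every type is pinned, the static constraints can be removed. For $i=0,1$, place an initial pod of a new type $A_i$ on $n_i$, and give $A_i$ the unsatisfiable affinity term $(\emptyset,\mathsf{host})$. Replace each pin to $n_i$ by the affinity term $(\{A_i\},\mathsf{host})$. This term always implies the pin, and it is equivalent to the pin as long as $A_i$ is not deleted.

**1-safe Petri nets.** Following [8], we reduce from the PSPACE-complete problem of marking a given place $g$ in a 1-safe net [3]. Markings are sets of places. A transition $a$ with $\mathsf{Pre}(a)\subseteq M$ leads from $M$ to $(M\setminus\mathsf{Pre}(a))\cup\mathsf{Post}(a)$.

Take the places as data types, pinned to $n_0$ and otherwise unconstrained. The script executes $\mathsf{open}\,M_0$ for the initial marking $M_0$, and moves to a *hub* vertex carrying $\mathsf{skip}$. For each transition $a$ there is a cycle through the hub:
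$$\mathsf{some}\{p\}\ \text{ for each }p\in\mathsf{Pre}(a);\quad \mathsf{none}\,\mathsf{Pre}(a);\quad \mathsf{open}\,\mathsf{Post}(a).$$
The goal vertex follows the hub and carries $\mathsf{some}\{g\}$.

The script can reproduce any firing sequence with one pod per token. Conversely, whenever the script is at the hub, the running types form a subset of a reachable marking $M$. This holds at the first visit and survives deletions. Completing the cycle of $a$ shows that $\mathsf{Pre}(a)\subseteq M$, and leaves a subset of $(M\setminus\mathsf{Pre}(a))\cup\mathsf{Post}(a)$ running. So the goal is reachable exactly when $g$ can be marked.

Membership in PSPACE follows from Theorem 4 on fixed clusters. Under autoscaling, it follows because all nodes added to a pool can be merged into one (Lemma 17).

**Theorem 7 (Affinity alone).** *With affinity alone, pod-deployability is PSPACE-complete, both on fixed clusters and under autoscaling. It is PSPACE-hard on a fixed cluster with two nodes, two keys and no static constraints.*

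## 6 Beyond PSPACE with Topology Spread or Autoscaling

Spread constraints let a script count the pods on a node. Autoscaling, combined with a test for absence on a single node, lets it count nodes. We treat both with one source problem.

**Bag machines.** A *bag machine* has finite sets of states, labels and counters. An *object* is a pair $(a,v)$ of a label and a valuation of the counters in $\mathbb N$. A configuration $(q,\Gamma)$ consists of a state and a finite multiset of objects. Each rule leads from one state to another and performs one action.

- $\mathsf{new}(a)$ adds an object with label $a$ and all counters zero.
- $\mathsf{kill}(a)$ removes all objects with label $a$.
- An *update* $(a,op,b)$ chooses an object with label $a$, applies $op$ to it, and relabels it $b$. Here $op$ is $\mathsf{nop}$, $\mathsf{inc}\,x$, $\mathsf{dec}\,x$ or $\mathsf{reset}\,x$. A decrement requires $v(x)\ge1$.

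We ask whether a given state is reachable from $(q_0,\emptyset)$. A machine is *counter-free* if it has no counters. It is *single-object* if every $\mathsf{new}$ rule leaves $q_0$ and no rule enters $q_0$.

Bag machines are a convenient presentation of the first two levels of nested reset counter systems [2]. Appendix C derives the next lemma from the known bounds for those systems.

**Lemma 8.** *State reachability in bag machines is $\mathbf F_{\omega^\omega}$-hard. It is $\mathbf F_\omega$-hard for single-object machines and for counter-free machines.*

**Encoding.** We translate a machine into a script in four settings. Objects are stored on nodes called *workers*.

| Setting | Machine | Workers | Features |
|---|---|---|---|
| (i) | single-object | $n_0$ (no pool) | Aff, Spread |
| (ii) | arbitrary | pool nodes | Aff, Spread |
| (iii) | counter-free | pool nodes | Aff, Anti |
| (iv) | counter-free | pool nodes | Aff, Cap |

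The object $(a,v)$ is represented by a worker with one pod of type $L_a$ and $v(x)$ pods of type $X_x$ for each counter $x$.

We say that $t$ is *beside* $s$ if it has the affinity term $(s,\mathsf{host})$. For $t\in s$, we say that $t$ *balances* $s$ if it has the spread constraint $(s,\mathsf{host},1,1,E)$, where $E$ consists of $n_1$ and the workers. By (1), this constraint holds on an eligible node exactly when no eligible node has fewer $s$-pods.

There is a *cursor* type $C_r$ for each rule $r$ other than a kill. Let $\mathcal C$, $\mathcal L$ and $\mathcal Y$ be the sets of all types $C_r$, $L_a$ and $Y^\pm_x$, respectively. In the table, semicolons separate distinct terms.

| Type | Pinned to | Beside | Balances |
|---|---|---|---|
| cursor $C_r$ | workers | $\mathcal C$; $\{L_a\}$ if $r$ is an update $(a,op,b)$; $\{X_x\}$ if $op=\mathsf{dec}\,x$ | |
| label $L_a$ | workers | $\mathcal C$ | |
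| unit $X_x$ | workers | $\mathcal C$ | $\{X_x,B\}\cup\mathcal C\cup\mathcal Y$ |
| ballast $B$ | workers | | |
| pads $P_1,P_2$ | $n_1$ | | |
| copy $Y_x^+$ | $n_1$ | | $\{Y_x^+,X_x,B\}$ |
| copy $Y_x^-$ | $n_1$ | $\{P_1\}$; $\{P_2\}$ | $\{Y_x^-,P_1,P_2,X_x,B\}$ |

Settings (iii) and (iv) use only the first two rows. Since cursors are beside $\mathcal C$, all running cursors are on a single node. They select the worker on which a rule acts.

We also need *probe* types, which certify absence.

- In (i) and (ii), there is a probe $Z_s$ for each $s$ among $\mathcal L$, $\{B\}$ and the sets $\{X_x\}$. It is pinned to the workers, is beside $\mathcal C$, and balances $s\cup\{Z_s\}$. A further probe $Z_{\mathcal Y}$ is pinned to $n_0$ and avoids $\mathcal Y$.
- In (iii), the only probe is $Z_{\mathcal L}$. It is pinned to the workers, is beside $\mathcal C$, and has the anti-affinity term $(\mathcal L,\mathsf{host})$.
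- In (iv), the only probe is again $Z_{\mathcal L}$, pinned to the workers and beside $\mathcal C$. Every data type requests one unit of a single resource, and every node has capacity two.

In (i)–(iii), all requests are zero. We abbreviate
$$\mathsf{clear}\,s\ =\ \mathsf{none}\{Z_s\};\ \mathsf{open}\{Z_s\};\ \mathsf{some}\{Z_s\}.$$

Each machine state becomes a $\mathsf{skip}$ vertex. The initial state is the start vertex and the target state is the goal. A rule $r$ becomes a path between its two states, called its *block*:
$$\begin{array}{ll}
\mathsf{kill}(a):&\mathsf{none}\{L_a\}\\
\mathsf{new}(a):&\mathsf{none}\,\mathcal C;\ \mathsf{open}\{C_r\};\ \mathsf{clear}\{X_x\}\text{ for each }x;\ \mathsf{clear}\,\mathcal L;\ \mathsf{open}\{L_a\}\\
(a,op,b):&\mathsf{none}\,\mathcal C;\ \mathsf{open}\{C_r\};\ [op];\ \mathsf{clear}\,\mathcal L;\ \mathsf{open}\{L_b\}.
\end{array}$$
Here $[\mathsf{nop}]$ is empty and $[\mathsf{reset}\,x]=\mathsf{clear}\{X_x\}$. With sign $+$ for $\mathsf{inc}\,x$ and $-$ for $\mathsf{dec}\,x$, the other two operations are
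$$\mathsf{open}\{B,P_1,P_2\};\ \mathsf{clear}\{B\};\ \mathsf{clear}\,\mathcal Y;\ \mathsf{open}\{Y_x^\pm\};\ \mathsf{clear}\{X_x\};\ \mathsf{open}\{X_x\}.\tag{3}$$

Sequence (3) copies the counter to $n_1$ with an offset of $\pm1$, erases it, and copies it back. A spread constraint sees only the minimum over all eligible nodes. Ballast is therefore used to raise the counts of the other workers, so that the minimum is determined by the selected one. Deletions can spoil the copy, but only by making it smaller.

The translation takes polynomial time. By Lemmas 18 and 19, the script reaches its goal exactly when the machine reaches its target state. Lemma 6 then gives an equivalent pod-deployability instance with the listed features.

In setting (iv), we finally give the control types unit requests too. This only removes runs. It preserves the runs of Lemma 15, which place at most two control pods on each permanent node, because in this setting those nodes host no data pods. Together with Lemma 8, we obtain the following.

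**Theorem 9 (Lower bounds).** *Pod-deployability is*

1. *$\mathbf F_\omega$-hard for affinity and spread on a fixed cluster of two nodes, with zero requests;*
2. *$\mathbf F_{\omega^\omega}$-hard for affinity and spread under autoscaling, with zero requests;*
3. *$\mathbf F_\omega$-hard for affinity and anti-affinity under autoscaling;*
4. *$\mathbf F_\omega$-hard for affinity and capacity under autoscaling, with one resource, unit requests and all capacities equal to two.*

*Items 2–4 use two permanent nodes, one pool, and static constraints.*

Hardness is inherited by larger fragments, so Theorems 4, 5, 7 and 9 prove Theorem 1. The instances in item 4 are capacity-bounded, and by (2) covering is the same as exact reachability. This gives two further consequences.

**Corollary 10.** *Under autoscaling, pod-deployability for capacity-bounded instances is $\mathbf F_\omega$-complete. On fixed clusters, exact reachability in a fragment with affinity is PSPACE-complete if the fragment excludes spread, and $\mathbf F_\omega$-complete otherwise.*

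## 7 Related Work and Conclusion

The closest work is [8]. From it we take the model, the problem, the polynomial argument without affinity, and the use of 1-safe nets with tolerance for lost tokens. Our scripts play the role of its four-phase protocol, which relies on anti-affinity. Its two hardness results hold on one node, and Theorem 5 shows that on one node affinity does need a second feature, unless P = PSPACE. Theorem 7 shows that on two nodes it does not.

De Palma et al. [4] study a similar reachability question for serverless scheduling policies. Kivi [9] applies model checking to interactions between Kubernetes controllers. In the Aeolus model of cloud deployment, Di Cosmo et al. [5] obtain a decidable, Ackermann-hard fragment from dependencies and conflicts between unboundedly many components. That result is a precedent for Theorem 9(3). Aeolus components have their own state machines and bindings, whereas pods can only appear and disappear.

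Backward search over a well-quasi-order is due to Abdulla et al. [1]; see also Finkel and Schnoebelen [7]. We rely on the bounds for bad sequences of Figueira et al. [6] and Rosa-Velardo [11]. Our sources of hardness are due to Schnoebelen [13] and to Balasubramanian and Schmidt [2]. Simulations in which errors can only lower counters are standard in that literature. The new ingredients here are the absence test obtained from the bootstrap rule, the counter operations obtained from spread constraints, and the size bound of Lemma 13.

Our results concern the formal semantics of [8], which evaluates each affinity term separately, including its bootstrap rule. We make no claim about a particular scheduler release. The bootstrap rule is used only in "avoids" terms and in the term that keeps cursors together. When anti-affinity is available, these can be replaced by the anti-affinity terms $(s,\mathsf{zone})$ and $(\mathcal C,\mathsf{zone})$, with the same proofs.

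**Conclusion.** In this model, affinity is the feature that makes pod-deployability hard, and the other features determine how much an execution can count. Spread counts pods, and autoscaling with a local absence test counts nodes. Either gives Ackermannian complexity, and together they give hyper-Ackermannian complexity. Our pools create only new hostnames. We leave open the case in which scaling also creates new racks or zones.

## A Proofs of the Upper Bounds

This appendix proves Theorem 4. The *size* $|\sigma|$ of a configuration is its number of nodes plus its number of pods. A configuration is *$b$-bounded* if $\sigma(t,n)\le b$ for all $t,n$. We write $\sigma\wedge b$ for the pointwise minimum of $\sigma$ and $b$.

**Lemma 11 (Thinning).** *Suppose that $\mathsf{Hard}(t,n,\sigma)$ holds. Let $\sigma'\le\sigma$ pointwise, with the same nodes and the same support. If $t$ has no spread constraints, or if $\sigma'$ differs from $\sigma$ only on $n$, then $\mathsf{Hard}(t,n,\sigma')$ holds.*

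*Proof.* Affinity and anti-affinity depend only on the support, and resource usage does not increase. Deleting pods on $n$ can only decrease $c(v_n)$ in (1), and it leaves every other $c(v)$ unchanged. The comparison with $v=v_n$ always holds, since $\delta\le k$. ∎

**Lemma 12 (Truncation).** *Suppose that the instance has no spread constraints, or is a fixed cluster with one node. Let $\rho$ be $b$-bounded, with $b\ge1$. Then $\sigma_0$ covers $\rho$ if and only if $\sigma_0\wedge b$ covers $\rho$ by a run of $b$-bounded configurations.*

*Proof.* Apply $\sigma\mapsto\sigma\wedge b$ to a covering run. Each step either disappears or becomes a step of the same kind, and deployments remain feasible by Lemma 11. The last configuration is still above $\rho$. For the converse, note that $\sigma_0\to^*\sigma_0\wedge b$. ∎

Let $U$ be a set of configurations that is upward closed under $\sqsubseteq$. A step $\sigma\to\sigma'$ *enters* $U$ if $\sigma\notin U$ and $\sigma'\in U$.

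**Lemma 13 (Small entering steps).** *There is a strictly increasing elementary function $g$, with $g(x)>x$, that has the following property. Let $K\ge2$ bound the length of the instance and all numbers in it. Let $U$ be the upward closure of a set of configurations of size at most $K$. If some step enters $U$, then some step $\tilde\sigma\to\tilde\sigma'$ with $|\tilde\sigma|\le g(K)$ enters $U$. If the given step joins $b$-bounded configurations, with $b\le K$, then so does the new one.*

*Proof.* Let $\sigma\to\sigma'$ enter $U$. It is not a Delete or a Remove, because $U$ is upward closed.

Suppose that it is an Add. Choose $\beta\in U$ with $\beta\sqsubseteq\sigma'$ and $|\beta|\le K$. Since $\beta\not\sqsubseteq\sigma$, the embedding sends an empty node of $\beta$ to the new node. Remove that node from $\beta$ to get $\tilde\sigma\sqsubseteq\sigma$. Then $\tilde\sigma\notin U$, and $\tilde\sigma\to\beta$ is the required step.

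Suppose now that the step deploys $t$ on $n$. The *$j$-profile* of a node $m$ consists of its class and the vector $(\min(\sigma(u,m),j))_u$. An embedding of a configuration of size at most $K$ uses at most $K$ nodes and $K$ pods. Hence:

$(*)$ Membership in $U$ depends only on the number of nodes of each $K$-profile, counted up to $K$.

*Step 1: thinning $n$.* Replace every $\sigma(u,n)$ by $\min(\sigma(u,n),K)$. The deployment remains feasible by Lemma 11. The $K$-profile of $n$ is unchanged, both before and after the deployment, so by $(*)$ the step still enters $U$. There are at most $K$ types. We may thus assume that $n$ hosts at most $J=K^2$ pods in $\sigma$.

*Step 2: an integer program.* Let $\Pi$ be the set of $J$-profiles of the nodes other than $n$. For each $\pi\in\Pi$, take a variable $y_\pi$ for the number of such nodes with profile $\pi$. For each type $u$ with $\pi(u)=J$, take a variable $z_{\pi,u}$ for their total surplus of $u$-pods above $J$. Set $z_{\pi,u}=0$ when $\pi(u)<J$. Impose the following conditions.

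- (a) If the value of $y_\pi$ in $\sigma$ is less than $J$, then $y_\pi$ equals that value. Otherwise $y_\pi\ge J$.
- (b) Inequality (1) holds for each spread constraint of $t$ whose key is not $\mathsf{host}$, with $V$ as in $\sigma$.

In (b), $c(v)$ is the fixed contribution of $n$ plus
$$\sum_\pi\sum_{u\in s}\bigl(\pi(u)\,y_\pi+z_{\pi,u}\bigr),$$
where $\pi$ ranges over the profiles whose class is eligible and has value $v$. So (b) is a conjunction of linear inequalities. The configuration $\sigma$ provides a solution in $\mathbb N$.

*Step 3: every solution gives an entering step.* Given a solution, build $\tilde\sigma$ as follows. Keep $n$ unchanged. For each $\pi$, take $y_\pi\ge1$ nodes with the class and contents given by $\pi$, and put all the surplus pods on one of them. By (a), every permanent node occurs exactly once. Also by (a), $\sigma$ and $\tilde\sigma$ have the same number of nodes of each $J$-profile, counted up to $J$. By $(*)$, we have $\tilde\sigma\notin U$, and adding a $t$-pod to $n$ gives a member of $U$.

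It remains to check $\mathsf{Hard}(t,n,\tilde\sigma)$. The static and capacity conditions concern only $n$. Affinity, including the bootstrap rule, and anti-affinity depend only on the contents of $n$ and on $\Pi$. For keys other than $\mathsf{host}$, the set $V$ is unchanged, so (b) gives (1).

Consider a spread constraint with key $\mathsf{host}$. The number of eligible nodes is either unchanged or at least $J\ge\ell$ in both configurations, so the same case of (1) applies. The left side of (1) is unchanged and is at most $J$. Each eligible node of $\tilde\sigma$ has the $J$-profile of an eligible node of $\sigma$, and these two nodes have the same number of $s$-pods, counted up to $J$. Hence (1) still holds.

*Step 4: a small solution.* We use the following bound [10]. If a system of $\mu$ linear equations in $\nu$ unknowns, with integer entries of absolute value at most $a$, is solvable in $\mathbb N$, then it has a solution with entries at most $\nu(\mu a)^{2\mu+1}$.

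Here $|\Pi|\le K(J+1)^K$. After adding slack variables, $\mu$ and $\nu$ are at most exponential in a polynomial of $K$, and $a$ is polynomial in $K$. This gives an elementary bound $g(K)$ on $|\tilde\sigma|$.

Finally, suppose that the given step is $b$-bounded with $b\le K$. Then Step 1 changes nothing, and there are no surplus variables because $b<J$. So the new step is $b$-bounded too. ∎

A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. We use the following known bounds.

**Fact 14.** *Fix a strictly increasing primitive recursive $g$ with $g(x)>x$. Consider a bad sequence whose $i$-th element has norm at most $g^i(K)$, where $g^i$ is the $i$-th iterate.*

1. *[6] Take $\mathbb N^d$ with the pointwise order, and the largest entry as norm. The length is at most $F_\omega(p(d+K))$, for a primitive recursive $p$ depending only on $g$.*
2. *[11]; see also [2, Section 4]. Take finite multisets over $\mathbb N^d$, with the maximum of the cardinality and all entries as norm. Order them by the existence of an injection sending each vector to a pointwise larger or equal one. The length is at most $F_{\omega^\omega}(p(d+K))$, for a multiply recursive $p$ depending only on $g$.*

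*Proof of Theorem 4.* Let $b\ge1$ be the least integer bounding all capacities and all multiplicities in $\sigma_0$ and $\rho$. For item 1, Lemma 12 restricts the search to $b$-bounded configurations. These have polynomial-size encodings, so we can guess a run step by step in NPSPACE = PSPACE.

For items 2 and 4, let $\mathcal X$ be the set of all configurations. For item 3, let it be the set of $b$-bounded ones. In every case, if $\sigma_0$ covers $\rho$, it does so within $\mathcal X$. For item 3, this follows from Lemma 12 when there are no spread constraints. In a capacity-bounded instance, every reachable configuration is $b$-bounded.

Put $\beta_0=\rho$, and let $U_i$ be the upward closure of $\{\beta_0,\dots,\beta_i\}$. Let $K$ be the maximum of $2$, $b$, $|\rho|$, the input length and all numbers in the input. At stage $i$, search exhaustively for a step within $\mathcal X$ that enters $U_i$ from a configuration of size at most $g^{i+1}(K)$. If there is one, call its source $\beta_{i+1}$. Otherwise stop, and accept exactly when $\sigma_0\in U_i$.

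By (2) and induction, every member of $U_i$ covers $\rho$. When the search stops, Lemma 13, applied with the bound $g^i(K)$, shows that no step within $\mathcal X$ enters $U_i$. Every covering run within $\mathcal X$ ends in $U_i$, and therefore starts in $U_i$. So the answer is correct.

The sequence $(\beta_i)$ is bad for $\sqsubseteq$, and $|\beta_i|\le g^i(K)$. We bound its length in each case.

- On a fixed cluster, a configuration is a vector indexed by type–node pairs, and $\sqsubseteq$ is the pointwise order. Fact 14(1) applies.
- For $b$-bounded configurations, count the nodes with each class and contents. This gives a vector of exponential dimension. Pointwise comparison of these vectors implies $\sqsubseteq$, so the sequence of vectors is bad. Fact 14(1) applies again.
- In general, describe a node by its pod counts followed by the indicator vector of its class. Then $\sqsubseteq$ is the order of Fact 14(2).

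The running time is primitive recursive in $K$ and the length of the sequence. Items 2–4 follow. ∎

## B The Encoding of Scripts

The first two lemmas prove Lemma 6. The third completes the proof of Theorem 7.

**Lemma 15 (Completeness).** *If the script reaches $(q,\sigma)$, then its encoding reaches the configuration consisting of $\sigma$ and one $S_q$-pod. It does so with at most two control pods on each node at all times.*

*Proof.* We use induction on the script run. Delete, Add and Remove steps are copied. For a deployment at $q$, deploy $O_q$, deploy the data pod, and delete $O_q$. For an edge $(p,q)$, deploy $M_{(p,q)}$, deploy $S_q$, and delete $S_p$ and $M_{(p,q)}$.

When the permit or move pod is deployed, the state type it needs is the only running state type. When $S_q$ is deployed, $M_{(p,q)}$ is the only control pod on $n_0$, and the test of $q$ holds. So all these deployments are feasible. ∎

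**Lemma 16 (Soundness).** *If the encoding reaches a configuration in which $S_q$ is running, then the script reaches $q$.*

*Proof.* Define the *scope* of $S_q$ and of $O_q$ to be $\{q\}$, and that of $M_{(p,q)}$ to be $\{p,q\}$. Let $\sigma$ be the current configuration with its control pods omitted. We prove three invariants.

- (I1) If $S_q$ is running, then $q$ is in the scope of every running move or permit type.
- (I2) If $O_q$ is running, then $q$ is in the scope of every running control type.
- (I3) The scope of every running control type contains a vertex $q$ such that the script reaches $(q,\sigma)$.

They hold initially. Delete, Add and Remove steps preserve them, because the script allows these steps at every vertex. Deploying a control type that is already running also preserves them. Three cases remain.

*A state type $S_q$ starts running.* By its "avoids" terms, no permit is running and every running move enters $q$. So (I1) is preserved and (I2) is vacuous. By its other terms, some $M_{(p,q)}$ is running and the test of $q$ holds in $\sigma$. By (I3), the script reaches $(p,\sigma)$ or $(q,\sigma)$. In the first case it can follow the edge to $(q,\sigma)$. This gives (I3) for $S_q$.

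*A type $O_p$ or $M_{(p,q)}$ starts running.* Then $S_p$ is running and no other state type is. By (I1), $p$ is in the scope of every running control type, and it is also in the scope of the new one. In particular, no permit other than $O_p$ is running. This gives (I1) and (I2). The new type inherits (I3) from $S_p$.

*A data pod of type $t$ is deployed, changing $\sigma$ to $\sigma'$.* Some $O_q$ is running, where $q$ carries $\mathsf{open}\,s$ and $t\in s$. By (I3), the script reaches $(q,\sigma)$. Control pods have zero requests and match none of the original selectors of $t$, so the deployment is feasible in $\sigma$. Hence the script reaches $(q,\sigma')$. By (I2), this gives (I3) for every running control type. The other invariants are unaffected.

The lemma follows from (I3) for $S_q$. ∎

**Lemma 17 (Merging pool nodes).** *With affinity alone, pod-deployability under autoscaling is in PSPACE.*

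*Proof.* Form a fixed cluster from the nodes of $\sigma_0$ and one extra empty node per pool. Any run of this cluster can be executed under autoscaling after adding the extra nodes.

Conversely, take a run under autoscaling. Let $h$ fix the initial nodes and send each added node to the extra node of its pool. In every configuration of the run, move each pod from its node $n$ to $h(n)$. The map $h$ preserves classes, and $m\in D_\tau(n)$ implies $h(m)\in D_\tau(h(n))$. Static constraints and affinity witnesses are therefore preserved. The set of running types is unchanged, so uses of the bootstrap rule are preserved too. Dropping the scaling steps gives a run of the fixed cluster.

It now suffices to apply Theorem 4(1) to each node of the fixed cluster that comes from the target class. ∎

## C The Encoding of Bag Machines

We first recall the source problem from [2]. A *$k$-nested reset counter system* acts on finite unordered labelled trees of height at most $k$. It has two kinds of transitions.

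- An update $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$, with $i,j\le k$, chooses a path from the root labelled $p_0,\dots,p_i$. It gives label $q_l$ to the vertex at depth $l$, for each $l\le\min(i,j)$. If $j>i$, it extends the path by new vertices labelled $q_{i+1},\dots,q_j$. If $j<i$, it removes the path's vertex at depth $j+1$, with its subtree.
- A reset relabels a path $p_0,\dots,p_i$ from the root as $q_0,\dots,q_i$, where $i<k$. It also removes all children of the last vertex that have a given label $p$, with their subtrees.

Coverability asks whether an initial tree can reach a tree from which a target tree is obtained by removing subtrees. By [2, Theorem 2], it is $\mathbf F_\omega$-complete for $k=1$ and $\mathbf F_{\omega^\omega}$-complete for $k=2$. The case $k=1$ is that of reset Petri nets [13].

*Proof of Lemma 8.* Let $k=2$. The root label becomes the machine state. Each child of the root becomes an object with the same label, whose counter $x$ counts its children labelled $x$. Let $\bot$ be a fresh label. Each transition becomes a chain of rules from $p_0$ to $q_0$ through fresh states.

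An update with $i=j=0$ becomes $\mathsf{kill}(\bot)$, which leaves the objects unchanged. Any other update becomes the following chain:

1. $\mathsf{new}(\bot)$ if $i=0$, and $(p_1,\mathsf{nop},\bot)$ otherwise;
2. $(\bot,\mathsf{dec}\,p_2,\bot)$ if $i=2$;
3. $(\bot,\mathsf{inc}\,q_2,\bot)$ if $j=2$;
4. $\mathsf{kill}(\bot)$ if $j=0$, and $(\bot,\mathsf{nop},q_1)$ otherwise.

A reset becomes $\mathsf{kill}(p)$ if $i=0$, and $(p_1,\mathsf{reset}\,p,q_1)$ if $i=1$. No object has label $\bot$ between chains, so completed chains correspond exactly to transitions.

An initial chain, starting from a fresh state, builds the initial tree. A final chain starts at the root label of the target tree and ends in the target state. For each child of that root, it relabels a matching object $\bot$, performs the required decrements, and executes $\mathsf{kill}(\bot)$. It can be completed exactly when the current tree contains the target tree.

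For $k=1$, a tree is a state together with one counter per label, and transitions combine increments, decrements and resets. A single-object machine stores these counters in its object. A counter-free machine stores counter $x$ as the number of objects labelled $x$. It uses $\mathsf{new}(x)$, $(x,\mathsf{nop},\bot)$ and $\mathsf{kill}(x)$ for the three operations. In both cases, an initial chain of increments and a final chain of decrements complete the reduction. ∎

The last two lemmas hold in all four settings of Section 6.

**Lemma 18 (Completeness).** *If the machine reaches state $q$, then the script reaches vertex $q$.*

*Proof.* Between blocks we maintain an exact representation. Each object $(a,v)$ has its own worker, which hosts one $L_a$-pod and $v(x)$ pods of each type $X_x$. No other data pod is running.

For $\mathsf{kill}(a)$, delete all pods on the workers labelled $a$ and pass the test.

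For any other rule $r$, let $w$ be the worker of the chosen object, or an empty worker if $r$ is a $\mathsf{new}$ rule. An empty worker is obtained by Add, except in setting (i), where $n_0$ is still empty. Deploy one $C_r$-pod on $w$. Its term for $\mathcal C$ holds by the bootstrap rule, and its other terms hold because $r$ is enabled.

Execute each $\mathsf{clear}\,s$ by deleting the $s$-pods on $w$, deploying $Z_s$, and deleting $Z_s$ after the test. For $s\ne\mathcal Y$, the probe is feasible on $w$, which hosts a cursor and no pod of $s\cup\{Z_s\}$. For $s=\mathcal Y$, it is feasible on $n_0$ because no $\mathcal Y$-pod is running at that point. In setting (iv), $w$ never hosts more than the cursor and one other pod, so its capacity is respected.

It remains to execute (3). Let $c$ be the current value of counter $x$, with $c\ge1$ for a decrement. Deploy one pod of each pad type, and $c+1$ ballast pods on every worker other than $w$. For the selector balanced by $Y_x^\pm$, the count is $c$ on $w$ and at least $c+1$ on the other workers. With $y$ copies on $n_1$, another $Y_x^+$ is therefore feasible if $y\le c$, and another $Y_x^-$ is feasible if $y+2\le c$. So we can deploy exactly $c\pm1$ copies.

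After $\mathsf{clear}\{X_x\}$, consider the selector balanced by $X_x$. Its count is $c\pm1$ on $n_1$ and at least $c+1$ on the other workers. With $j$ pods of type $X_x$ and the cursor on $w$, its count on $w$ is $j+1$. So another $X_x$-pod is feasible while $j+1\le c\pm1$, and we can deploy exactly $c\pm1$ of them.

At the end of the block, deploy the new label pod and delete the cursor, ballast, pads and copies. This restores the exact representation. ∎

**Lemma 19 (Soundness).** *If the script reaches the vertex of a machine state $q$, then the machine reaches $q$.*

*Proof.* Call a worker *labelled* if it hosts an $\mathcal L$-pod. Say that $\Gamma$ *dominates* $\sigma$ if there is an injection $f$ from the labelled workers to the objects of $\Gamma$ with the following property: whenever $f(w)=(a,v)$, the only label type on $w$ is $L_a$, and $\sigma(X_x,w)\le v(x)$ for all $x$. Delete, Add and Remove steps preserve domination.

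We show that whenever the script is in a state $(q,\sigma)$ with $q$ a machine state, the machine reaches some $(q,\Gamma)$ in which $\Gamma$ dominates $\sigma$. This holds initially. Consider a complete traversal of the block of a rule $r$, and let $f$ witness domination at its start.

If $r$ is $\mathsf{kill}(a)$, nothing is deployed and no $L_a$-pod remains. The restriction of $f$ to the workers that are still labelled avoids all removed objects, as required.

*The selected worker.* For the other rules, no cursor is deployed after the script leaves $\mathsf{open}\{C_r\}$. The final $\mathsf{clear}\,\mathcal L$ deploys a probe beside a cursor, on some worker $w$. That cursor has been on $w$ ever since the script left $\mathsf{open}\{C_r\}$, so $w$ exists throughout this period.

Running cursors always share a node, so no other worker hosts a cursor from then until the end of the block. All deployments of label pods, units and worker probes in the block therefore take place on $w$. On the other workers, the numbers of label pods and units can only decrease.

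*The effect of $\mathsf{clear}$.* Passing $\mathsf{clear}\,s$ requires deploying $Z_s$ at a moment when $Z_s$ is not running. If $s=\mathcal Y$, the "avoids" term shows that no $\mathcal Y$-pod is running at that moment. Otherwise the probe is deployed on $w$, and $w$ hosts no $s$-pod at that moment:

- in (i) and (ii), because the eligible node $n_1$ has no pod of $s\cup\{Z_s\}$;
- in (iii), by anti-affinity;
- in (iv), because the cursor and the probe fill $w$.

No $s$-pod is deployed during $\mathsf{clear}\,s$, so the same absence holds at its end.

*New objects.* If $r$ is $\mathsf{new}(a)$, then $w$ ends with no units and with no label type other than $L_a$. If $w$ is labelled, map it to the new object. Keep $f$ on the other labelled workers.

*Updates.* Let $r$ be $(a,op,b)$. The block begins with $\mathsf{none}\,\mathcal C$, so a $C_r$-pod was deployed on $w$ during the block, before any label pod or unit. Its affinity terms show that $w$ hosted an $L_a$-pod at the start of the block, and also an $X_x$-pod if $op=\mathsf{dec}\,x$. Hence $f(w)=(a,v)$ for some $v$, and the machine can apply $r$ to this object.

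At the end of the block, $w$ hosts no label type other than $L_b$. Units of counters not named in $op$ have not increased. After $\mathsf{reset}\,x$, the worker $w$ hosts no $X_x$-pod.

Finally, consider (3), and put $c=v(x)$. When $\mathsf{open}\{Y_x^\pm\}$ begins, $w$ hosts no ballast and no $\mathcal Y$-pod is running. Throughout this instruction, the eligible node $w$ has count at most $c$ for the selector balanced by $Y^\pm_x$. With $y$ copies running, deploying $Y_x^+$ thus requires $y\le c$. Deploying $Y_x^-$ requires both pads, and hence $y+2\le c$. So at most $c\pm1$ pods of $\mathcal Y$ run during the rest of the block. This also holds if none is deployed, since $c\ge1$ for a decrement.

After $\mathsf{clear}\{X_x\}$, the worker $w$ hosts no $X_x$-pod. Suppose that it later hosts $j$ of them and receives another. A cursor is then on $w$, so the count on $w$ for the selector balanced by $X_x$ is at least $j+1$. The count on $n_1$ is the number of $\mathcal Y$-pods. Hence $j+1\le c\pm1$, and $w$ ends with at most $c\pm1$ pods of type $X_x$.

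In every case, the multiset obtained by applying $r$ dominates the configuration at the end of the block. ∎
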